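\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\pred}{pred}

\title{Exactly When Can a Deep Generative Model be Inverted?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does the output of a ReLU generator determine its latent vector? Aberdam, Simon and Elad proposed to answer this question from the supports of the hidden layers, and gave sufficient conditions under which the number of active neurons doubles from each layer to the next. We give a necessary and sufficient condition for a support to guarantee uniqueness for almost all weights and biases, on an arbitrary feed-forward graph. In fact, we describe exactly the sets of neurons on which two solutions can differ. Uniqueness is global, against all latent vectors, yet the condition is decided in polynomial time by flows and matchings, without reading the weights. For fully connected generators with $k$ latent coordinates, $k+1$ active neurons per layer suffice at any depth. We then treat shared weights, and show that a convolutional generator is invertible as soon as every pixel has one active channel more than a dimension count demands. This covers the DCGAN architecture. For causal convolutions it also yields an exact pursuit whose cost is linear in the size of the signal.
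\end{abstract}

\section{Introduction}

A deep generative model maps a short latent vector to a long signal. Editing a signal with such a model, or restoring it from partial measurements \cite{bora}, begins by running this map backwards. Given a feed-forward network $G:\R^k\to\R^n$ and a signal $\y$, one solves
\begin{equation}\label{eq:inv}
\min_{\z}\ \tfrac12\|G(\z)-\y\|_2^2 .
\end{equation}

No algorithm can recover the latent vector unless this problem has a single solution. Aberdam, Simon and Elad \cite{ase} suggested deciding this from the sparsity of the hidden layers, so that the answer applies to trained weights and to every inversion method. Their analysis treats each layer as a separate sparse coding problem. For almost all weights, it asks that the number of nonzeros double at every layer, so a network with $L$ hidden layers needs $n\ge 2^Lk$. It concerns fully connected layers, and it rules out only those competing solutions that obey the same sparsity bounds. Their experiments indicate that something is missing, since gradient descent recovers the latent vector in a regime where the layer-wise methods fail.

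We determine everything that the support can guarantee. If two latent vectors give the same signal, their difference spreads through some set of neurons and cancels at the active neurons bordering that set. For this to happen, the weights entering the border must have a null vector. This is the obstruction measured by the spark. There is also a second requirement: the latent coordinates must be able to steer all these cancellations independently, which calls for disjoint paths from the latent nodes to the border. We prove that, for generic parameters, these two requirements are the only ones.

\paragraph{Main contributions:}
Theorem \ref{thm:main} characterizes the sets on which two solutions can differ, for any depth, any pattern of sparse or skip connections, and any set of observed pixels. It gives an exact criterion for uniqueness, and Theorem \ref{thm:peel} decides this criterion in polynomial time. For fully connected networks, the requirement $n\ge2^Lk$ falls to $k+1$, or to $2k$ if the guarantee must hold for all latent vectors at once. Theorem \ref{thm:conv} establishes uniqueness for convolutional generators with almost any filters, and Theorem \ref{thm:pursuit} inverts the causal ones. To our knowledge, neither an exact criterion nor a guarantee for deep, contracting convolutional generators with non-random filters was known. We do not bound the conditioning of the inverse, and we claim no efficient inversion algorithm for general architectures.

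\subsection{Related Work}

\paragraph{Inverting deep generative models:}
The closest work is \cite{ase}. It builds on Lei et al.\ \cite{lei}, who invert expanding networks layer by layer and show that inversion is NP-hard in general. For Gaussian weights, gradient methods are known to succeed on expanding networks \cite{hv}, on networks of width $k\cdot\mathrm{poly}(L)$ up to logarithms \cite{cocola}, and on two-layer convolutional networks \cite{ma}. Latorre et al.\ \cite{latorre} allow generic weights, but need nondecreasing widths and smooth, strictly increasing activations.

\paragraph{Injectivity of neural networks:}
Puthawala et al.\ \cite{puthawala} characterize injective ReLU layers, and use random projections to build injective networks with $2k+1$ outputs. Deciding whether a given layer is injective is coNP-complete \cite{froese}. The threshold for one Gaussian layer was predicted in \cite{maillard} and established in \cite{xie}. Generic injectivity on discrete inputs is known for transformers \cite{nikolaou}. Identifying the weights from the function \cite{grillo} is a different problem, since here the weights are known.

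\paragraph{Generic projections and rigidity:}
For a single generic linear map, $2k+1$ measurements identify every point of a $k$-dimensional set \cite{syc}, and $k+1$ identify a typical point \cite{alberti,bgs}. Our sufficient conditions for fully connected networks are multilayer forms of these facts. On general graphs a dimension count no longer decides the question, and we use the classical links between generic rank, matchings \cite{dm} and disjoint paths \cite{lindstrom}. The passage from local to global uniqueness is inspired by rigidity theory \cite{ght}. In particular, Lemma \ref{lem:spare} is modeled on Tanigawa's theorem that a graph which stays rigid after the deletion of any vertex is globally rigid \cite{tanigawa}.

\section{The Generative Model}

\subsection{Notations}

An architecture is a finite directed acyclic graph. Its nodes are partitioned into $k\ge1$ latent nodes $\cI$, which have no parents, hidden nodes $\cH$, and output nodes $\cO$, which have no children. We write $\pa(Z)$ for the set of all parents of nodes in $Z$. Paths are directed, and \emph{disjoint} paths share no node, not even an endpoint. ``Almost every'' refers to Lebesgue measure. A statement about almost all weights therefore holds with probability one after any trained weights are perturbed by arbitrarily small Gaussian noise.

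\subsection{Problem Statement}

Each edge $u\to v$ has a weight $w_{vu}$, and each non-latent node has a bias $b_v$. We collect these in $\W$ and $\bb$. For $\z\in\R^{\cI}$, set
\begin{equation}\label{eq:model}
h_v=b_v+\sum_{u\in\pa(v)}w_{vu}x_u,
\qquad
x_v=\begin{cases}z_v,&v\in\cI,\\ \relu(h_v),&v\in\cH,\\ h_v,&v\in\cO,\end{cases}
\end{equation}
and $G(\z)=(x_v)_{v\in\cO}$. An invertible output activation such as $\tanh$ does not change which latent vectors have the same image, so we omit it. Inpainting amounts to deleting the unobserved output nodes. The model of \cite{ase} is the fully connected layered graph with $\bb=\mathbf 0$.

The \emph{support} of $\z$ is $S(\z)=\{v\in\cH: h_v>0\}$. Given a support $S$, the nodes of $\cI\cup S\cup\cO$ are called \emph{active}, and so is a path made of such nodes. \emph{Freezing} the support at $S$ means replacing the ReLU by the identity on $S$ and by zero on $\cH\setminus S$, which makes every $x_v$ affine in $\z$.

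We call $\z$ \emph{identifiable} if no $\z'\ne\z$ in $\R^k$ satisfies $G(\z')=G(\z)$. No restriction is placed on the support of $\z'$. The \emph{difference set} of two latent vectors is
\[
\Delta(\z,\z')=\{v: x_v(\z)\ne x_v(\z')\}.
\]

\section{Invertibility and Uniqueness}

Which sets can be the difference set of two solutions? The following definitions involve only the graph and a support $S\subseteq\cH$.

\begin{definition}[Boundary]
The boundary $\partial D$ of a set $D\subseteq\cI\cup\cH$ consists of the active nodes outside $D$ that have a parent in $D$.
\end{definition}

\begin{definition}[Ambiguity Set]
A nonempty set $D\subseteq\cI\cup\cH$ is an ambiguity set for $S$ if:
\begin{enumerate}[label=(A\arabic*)]
\item every hidden node of $D$ has a parent in $D$;
\item every nonempty $Z\subseteq\partial D$ satisfies $|\pa(Z)\cap D|>|Z|$;
\item there are $|\partial D|$ disjoint paths from $D\cap\cI$ to $\partial D$ that lie in $D$, except for their last nodes.
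\end{enumerate}
\end{definition}

Condition (A2) is the combinatorial counterpart of the spark. Condition (A3) has no counterpart in a layer-wise analysis. Its paths may use inactive neurons, since a competing solution can switch these on. Our main theorem is proved in Appendix \ref{app:main}.

\begin{theorem}[Exact Uniqueness]\label{thm:main}
Fix an architecture and a latent vector $\z$.
\begin{enumerate}[label=(\roman*)]
\item For every $\bb$ and almost every $\W$ the following holds. Whenever $\z'\ne\z$ and $G(\z')=G(\z)$, the set $\Delta(\z,\z')$ is an ambiguity set, both for $S(\z)$ and for $S(\z')$.
\item Conversely, let $D$ be an ambiguity set for $S$. Then there is a nonempty open set of parameters $(\W,\bb)$ for which $S(\z)=S$ and some $\z'$ satisfies $G(\z')=G(\z)$ and $\Delta(\z,\z')=D$.
\end{enumerate}
Hence $\z$ is identifiable for almost all $(\W,\bb)$ with $S(\z)=S$ if and only if $S$ has no ambiguity set. Likewise, the value of a given node is determined by $G(\z)$ for almost all such parameters if and only if that node lies in no ambiguity set.
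\end{theorem}

Part (i) includes networks without biases, while the construction in part (ii) uses them. Theorem \ref{thm:main} has a simple sufficient form. Recovering $\z$ locally requires $k$ disjoint active paths from $\cI$ to $\cO$, and the slightest redundancy makes the recovery global.

\begin{corollary}[One Spare Path]\label{cor:path}
Suppose that, for every nonempty $J\subseteq\cI$, more than $|J|$ non-latent nodes must be deleted to block all active paths from $J$ to $\cO$. Then there is no ambiguity set.
\end{corollary}

Redundancy is not necessary, however. Take the edges $z_1\to y_1$ and $z_2\to y_2$, and a hidden node $z_1\to v\to y_2$. This is an additive coupling layer, and it has no ambiguity set. If a second hidden node $z_2\to v'\to y_1$ is added, then $\{z_1,z_2,v,v'\}$ becomes an ambiguity set, even when $v'$ is inactive. Thus the active subgraph alone does not decide uniqueness.

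For a fully connected network, let $n_1,\dots,n_L$ be the hidden widths and $s_1,\dots,s_L$ the numbers of active neurons, and let $s_{L+1}=n$ be the number of observed outputs.

\begin{corollary}[Fully Connected Generators]\label{cor:fc}
The support has no ambiguity set if
\begin{equation}\label{eq:fc}
s_1\ge k\qquad\text{and}\qquad s_i\ge k+1\quad\text{for } 2\le i\le L+1 .
\end{equation}
When $n_1>k$, these conditions are also necessary.
\end{corollary}

Neither the widths nor the cardinalities need to grow. This accounts for the two-layer experiment of \cite{ase}: once $s_1\ge k$ and $n>k$, the solution is unique however wide the hidden layer is, even when the last layer cannot be inverted by itself. For the architecture they train on MNIST, where $k=20$, any $21$ noiseless pixels generically determine the whole image, provided that $s_1\ge20$ and $s_2\ge21$.

In Theorem \ref{thm:main} the exceptional weights depend on $\z$, as is natural when $\z$ is drawn from a prior. A guarantee for all latent vectors at once costs a single doubling, whatever the depth.

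\begin{theorem}[Uniform Uniqueness]\label{thm:uniform}
For almost all weights of a fully connected generator without biases, every $\z$ with $s_1\ge k$ and $s_i\ge2k$ for $2\le i\le L+1$ is identifiable. The number $2k$ cannot be replaced by $2k-1$. With arbitrary fixed biases, $2k+1$ suffices.
\end{theorem}

Uniqueness also has a consequence for noisy signals. The Oracle of \cite{ase} is the least-squares estimator that is told the true support. At low noise, solving \eqref{eq:inv} gives exactly the same estimate.

\begin{proposition}[Oracle Performance]\label{prop:oracle}
Suppose that $\z$ is identifiable and that $h_v(\z)\ne0$ for all $v\in\cH$. Then the Jacobian $\M$ of $G$ at $\z$ has rank $k$. Moreover, there is $\epsilon>0$ such that, for $\y=G(\z)+\e$ with $\|\e\|_2<\epsilon$, the only global minimizer of \eqref{eq:inv} is the Oracle estimate $\z+\M^\dagger\e$.
\end{proposition}

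The two corollaries, Theorem \ref{thm:uniform} and Proposition \ref{prop:oracle} are proved in Appendix \ref{app:cons}.

\section{The Support-Peeling Algorithm}

There are exponentially many candidates for an ambiguity set. Algorithm \ref{alg:peel} avoids searching through them. It moves backwards from the outputs and discards nodes whose values are forced. It first removes the part of the network that is observed redundantly, and then removes square systems one at a time.

\begin{algorithm}[H]
\caption{Support Peeling}\label{alg:peel}
\textbf{Input:} An architecture and a support $S$.\\
\textbf{First step:} Compute the maximal number of disjoint active paths from $\cI$ to $\cO$. If it is less than $k$, return \textsc{deficient}. Otherwise, call an active node \emph{essential} if deleting it lowers this number.\\
\textbf{Second step:} Let $Y$ be the set of nodes that start an active path to $\cO$, possibly of length zero, containing no essential node. Set $D\gets(\cI\cup\cH)\setminus\pa(Y)$.\\
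\textbf{General step:} While one of the following rules applies, apply it:
\begin{enumerate}
\item If a hidden node of $D$ has no parent in $D$, remove it from $D$.
\item If a nonempty $Z\subseteq\partial D$ has $|\pa(Z)\cap D|\le|Z|$, remove $\pa(Z)$ from $D$.
\end{enumerate}
\textbf{Return:} $D$.
\end{algorithm}

\begin{theorem}[Support Peeling]\label{thm:peel}
Algorithm \ref{alg:peel} runs in time polynomial in the size of the graph.
\begin{enumerate}[label=(\roman*)]
\item If it returns \textsc{deficient}, then for all parameters, no $\z$ with support $S$ and nonzero hidden pre-activations is identifiable.
\item Otherwise it returns the union of all ambiguity sets for $S$. This union is either empty or itself an ambiguity set.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:peel}. Since Theorem \ref{thm:main}(i) applies to the support of either solution, the test can be run without knowing the true latent vector. Suppose that gradient descent, an encoder or any other method produces $\hat\z$ with $G(\hat\z)=G(\z)$, and that Algorithm \ref{alg:peel} returns $D$ on $S(\hat\z)$. Then, for almost all weights, $\hat\z$ gives the correct value at every node outside $D$. If $D$ is empty, then $\hat\z=\z$.

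\section{Convolutional Generators}

Networks with shared weights form a null set in the space of all weights, so they need a separate argument. Suppose that the non-latent nodes are partitioned into \emph{channels}, and that no path joins two nodes of the same channel. Each channel $c$ has its own parameter vector $\theta_c$, called its filter. For $v\in c$, we assume that the vector of weights entering $v$ is an affine function of $\theta_c$ whose values span $\R^{\pa(v)}$. This holds if these weights are distinct entries of the filter, and it still holds if an identity shortcut from one further parent is added. The biases are arbitrary and fixed.

The next lemma turns a local rank condition into a global conclusion. All results of this section are proved in Appendix \ref{app:conv}.

\begin{lemma}[One Spare Channel]\label{lem:spare}
For almost all filters and latent vectors $\z$, the following holds. Let $c$ be a channel, let $U$ be a set of nodes containing no node of $c$ and no descendant of one, and let $J\subseteq\cI$. Assume that $\partial \x_U/\partial\z_J$, with the support frozen at $S(\z)$, has rank $|J|$. Let $\z'$ agree with $\z$ outside $J$. If $\z'$ and $\z$ give the same values on $U$ and on an active node $v\in c$, then they give the same values on all parents of $v$.
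\end{lemma}

\subsection{Uniqueness}

Consider a stack of transposed convolutions in $d$ spatial dimensions. Layer $i\in\{0,\dots,L+1\}$ has $c_i$ channels on a finite set of pixels $\Omega_i\subset\mathbb Z^d$. Layer $0$ is latent, so $k=c_0|\Omega_0|$, and layer $L+1$ is the output. For $i\ge1$, let $t_i\ge1$ be the stride, and put
\[
B_i=\{0,\dots,t_i-1\}^d,\qquad \Omega_i=t_i\Omega_{i-1}+B_i .
\]
The kernel occupies a finite set $K_i\supseteq B_i$, and the pre-activations at a pixel $p\in\Omega_i$ are
\begin{equation}\label{eq:conv}
\mathbf h_i(p)=\bb_i(p)+\sum_{q\in\Omega_{i-1}:\ p-t_iq\in K_i}\W_i(p-t_iq)\,\x_{i-1}(q),
\end{equation}
where $\W_i(a)\in\R^{c_i\times c_{i-1}}$. Stride one gives an ordinary zero-padded convolution. A layer needs $k$ active neurons to carry $k$ coordinates, so the natural requirement per pixel is
\[
r_i=\lceil k/|\Omega_i|\rceil .
\]

\begin{theorem}[Convolutional Uniqueness]\label{thm:conv}
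For almost all filters and latent vectors $\z$, the following holds. If, for each $i\in\{1,\dots,L+1\}$, every pixel of layer $i$ has at least $r_i+1$ active channels, then $\z$ is identifiable.
\end{theorem}

The extra channel cannot be dropped in general, as Corollary \ref{cor:fc} shows for grids of a single pixel.

As an example, take the DCGAN generator \cite{dcgan}, with batch normalization absorbed into the weights and biases. Here $k=100$, and the initial dense layer is a transposed convolution of stride $4$ on one pixel. Theorem \ref{thm:conv} asks for the following.
\begin{center}
\begin{tabular}{lccccc}
\hline
Grid & $4^2$ & $8^2$ & $16^2$ & $32^2$ & $64^2$\\
Channels & 1024 & 512 & 256 & 128 & 3\\
Active channels needed per pixel & 8 & 3 & 2 & 2 & 2\\
\hline
\end{tabular}
\end{center}
The last layer of this network compresses $131{,}072$ values into $12{,}288$. A spark condition on that layer would require fewer than $5\%$ of its inputs to be nonzero. Theorem \ref{thm:conv} imposes no upper bound on the activity.

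\subsection{Pursuit Guarantees}

Call the generator \emph{causal} if every $K_i$ contains only vectors with nonnegative entries. This is the case for causal audio decoders, and for transposed convolutions whose output is not cropped at the top and left. The \emph{cell} of a latent pixel $q$ consists of the nodes at the pixels $p\in\Omega_i$ with $\lfloor p/(t_1\cdots t_i)\rfloor=q$, over all layers $i$. Algorithm \ref{alg:pixel} inverts all the layers together, one cell at a time.

\begin{algorithm}[H]
\caption{Cell Pursuit}\label{alg:pixel}
\textbf{Input:} A causal generator $G$ and $\y=G(\z)$.\\
\textbf{General step:} For each $q\in\Omega_0$, in lexicographic order:
\begin{enumerate}
\item Fix the earlier latent pixels at their estimates. The outputs in the cell of $q$ are then a piecewise affine function of $\z(q)\in\R^{c_0}$.
\item List the pieces of this function, and choose any $\hat\z(q)$ that reproduces $\y$ on the cell.
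\end{enumerate}
\textbf{Return:} $\hat\z$.
\end{algorithm}

\begin{theorem}[Cell Pursuit]\label{thm:pursuit}
For almost all filters of a causal generator with $L\ge1$, and almost every $\z$ satisfying the condition of Theorem \ref{thm:conv}, Algorithm \ref{alg:pixel} returns $\hat\z=\z$. It uses $|\Omega_0|\cdot N^{O(c_0L)}$ exact arithmetic operations, where $N$ bounds the number of edges entering the nodes of one cell.
\end{theorem}

Uniqueness within each cell is what removes the need to backtrack. For a fixed stack of layers the cost is linear in the size of the signal, although the latent dimension $k$ grows with it. The constant is exponential in $c_0L$.

\section{Conclusions}

For generic parameters, the support of a ReLU generator guarantees a unique inverse exactly when it has no ambiguity set, and this can be checked efficiently. Expansion between layers plays no part in the answer. One spare path is enough, and one spare channel per pixel is enough for convolutional networks. Two questions remain open. The first is whether additional disjoint paths control the noise level in Proposition \ref{prop:oracle}. The second is whether Theorem \ref{thm:pursuit} extends to kernels that are not causal.

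\appendix

\section{Theorem \ref{thm:main}: Proof}\label{app:main}

We use three standard facts. The first two follow from the theorems of Hall and Menger, and we include their short proofs.

\begin{lemma}[Generic Kernels, cf.\ \cite{dm}]\label{lem:kernel}
Let $\M$ be a matrix with no zero row, whose entries are zeros and distinct variables. For a set $Z$ of rows, let $N(Z)$ be the set of columns in which they have a nonzero entry. If $|N(Z)|>|Z|$ for all nonempty $Z$, then for almost all values of the variables $\ker\M$ contains a vector with no zero entry. This remains true if, in some of the rows, one variable is replaced by $-1$. If the condition fails, then for almost all values there is no such vector.
\end{lemma}

\begin{proof}
If the nonzero entries of a square submatrix contain a perfect matching, its determinant is a nonzero polynomial. It is homogeneous in each row, so it stays nonzero after the replacements.

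Suppose the condition holds, and delete any column $j$. By Hall's theorem, the rows can be matched into the remaining columns. These columns therefore generically span the whole space, so some null vector has a nonzero $j$th entry. A generic combination of these null vectors has no zero entry.

Otherwise, take a minimal nonempty $Z$ with $|N(Z)|\le|Z|$. Minimality, together with the absence of zero rows, gives $|N(Z)|=|Z|$ and Hall's condition on $Z$. The submatrix on $Z\times N(Z)$ is then generically invertible, and every null vector vanishes on $N(Z)$.
\end{proof}

\begin{lemma}[Path Matrices, cf.\ \cite{lindstrom}]\label{lem:path}
In a weighted acyclic graph, let $J$ be a set of sources and $B$ a set of sinks. Let $M_{vj}$ be the sum, over all paths from $j\in J$ to $v\in B$, of the product of the weights on the path. The rank of $\M$ is at most the maximal number $\rho$ of disjoint paths from $J$ to $B$, and some $\rho\times\rho$ minor is a nonzero polynomial in the weights.
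\end{lemma}

\begin{proof}
By Menger's theorem, some $\rho$ nodes meet every path from $J$ to $B$. Splitting each path at the first of these nodes factors $\M$ through $\R^\rho$. Giving weight $1$ to the edges of $\rho$ disjoint paths, and $0$ to all other edges, produces a $\rho\times\rho$ permutation submatrix.
\end{proof}

\begin{lemma}[Parametric Transversality {\cite[Chapter 2]{gp}}]\label{lem:sard}
Let $F(\alpha,\beta)$ be a smooth map from an open subset of $\R^a\times\R^{a'}$ to $\R^m$, with surjective derivative everywhere. Then, for almost every $\alpha$, the derivative $\partial F/\partial\beta$ is surjective at every $\beta$ with $F(\alpha,\beta)=0$.
\end{lemma}

\paragraph{The collision equations.}
Fix $D\subseteq\cI\cup\cH$ and supports $S,T$ that agree outside $D$. Both give the same boundary $\partial D$. Put $J=D\cap\cI$. Let $\bar x_v$ be the values at $\z$ of the network frozen at $S$. For $\xi\in\R^J$, define in topological order
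\[
\bar x'_v=\begin{cases}
\bar x_v,&v\notin D,\\
\xi_v,&v\in J,\\
b_v+\sum_{u\in\pa(v)}w_{vu}\bar x'_u,&v\in D\cap T,\\
0,&v\in(D\cap\cH)\setminus T,
\end{cases}
\]
and
\begin{equation}\label{eq:F}
F_v=\sum_{u\in\pa(v)\cap D}w_{vu}(\bar x'_u-\bar x_u),\qquad v\in\partial D .
\end{equation}
The map $F$ is polynomial in $(\W,\bb,\z,\xi)$. It has two further properties.

First, the values outside $D$ do not depend on $\xi$. Hence $\partial F/\partial\xi$ is the path matrix from $J$ to $\partial D$ for the paths whose interior nodes lie in $D\cap T$.

Second, let $\mathcal U$ be the open set on which $\bar x'_u\ne\bar x_u$ for all $u\in D$. Then $\partial F/\partial\W$ is surjective on $\mathcal U$. To see this, choose a parent $u(v)\in D$ for each $v\in\partial D$. The function $F_v$ involves only the weights entering $v$ and its ancestors, and
\[
\partial F_v/\partial w_{v,u(v)}=\bar x'_{u(v)}-\bar x_{u(v)}\ne0 .
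\]
In topological order, the derivatives with respect to the weights $w_{v,u(v)}$ thus form a triangular matrix with nonzero diagonal.

\begin{proof}[Proof of part (i)]
Fix $\z$ and $\bb$. For each of the finitely many triples $(S,T,D)$, discard two null sets of weights. The first comes from Lemma \ref{lem:kernel}, applied to the matrix of weights from $D$ to $\partial D$. The second comes from Lemma \ref{lem:sard}, applied to $F$ on $\mathcal U$ with $\alpha=\W$ and $\beta=\xi$.

Let $\W$ be any remaining weights, and let $\z'\ne\z$ have the same image as $\z$. Put $S=S(\z)$, $T=S(\z')$ and $D=\Delta(\z,\z')$. The set $D$ is nonempty and contains no output. The supports agree outside $D$, so they have the same boundary, and it suffices to check (A1)--(A3) once.

A hidden node whose parents keep their values keeps its own value. This is (A1).

Each $v\in\partial D$ is an output or has the same positive value at $\z$ and $\z'$. In both cases $h_v(\z')=h_v(\z)$, that is,
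\[
\sum_{u\in\pa(v)\cap D}w_{vu}\big(x_u(\z')-x_u(\z)\big)=0 .
\]
So the matrix of weights from $D$ to $\partial D$ has a null vector with no zero entry. Lemma \ref{lem:kernel} gives (A2).

For $\xi=\z'_J$, induction in topological order shows that $\bar x_v=x_v(\z)$ and $\bar x'_v=x_v(\z')$ for all $v$. This point therefore lies in $\mathcal U$ and is a zero of $F$. By Lemma \ref{lem:sard}, $\partial F/\partial\xi$ has rank $|\partial D|$. Lemma \ref{lem:path} gives (A3).
\end{proof}

\begin{proof}[Proof of part (ii)]
We construct one collision at which $\partial F/\partial\xi$ is surjective, and then perturb it.

\emph{Step 1: the second support.}
Among the families of paths in (A3), choose one with the fewest nodes. Write $\pred(v)$ for the node preceding $v$ on its path. Let $P$ be the set of nodes of $D\cap S$ that lie on these paths, and let $Q=(D\cap\cH)\setminus P$. Let $T$ be the symmetric difference of $S$ and $Q$, so that exactly the neurons of $Q$ switch. All interior nodes of the chosen paths lie in $D\cap T$. By Lemma \ref{lem:path}, some minor of $\partial F/\partial\xi$ of order $|\partial D|$ is a nonzero polynomial $\mu(\W)$. If $\partial D$ is empty, take $\mu=1$.

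For $\delta\in\R^D$ put $g_v=\sum_{u\in\pa(v)\cap D}w_{vu}\delta_u$, and consider the linear system
\begin{equation}\label{eq:system}
g_v=0\quad(v\in\partial D),\qquad g_v-\delta_v=0\quad(v\in P).
\end{equation}

\emph{Step 2: the system satisfies the condition of Lemma \ref{lem:kernel}.}
For a nonempty set of rows $Z\subseteq\partial D\cup P$ we have
\[
N(Z)=(\pa(Z)\cap D)\cup(Z\cap P)\supseteq\pred(Z),
\]
and $|\pred(Z)|=|Z|$. Suppose that $|N(Z)|\le|Z|$. Then $N(Z)=\pred(Z)$. In particular, every node of $Z\cap P$ is followed on its path by another node of $Z$. Hence $Z_0=Z\cap\partial D$ is nonempty, and every node of $N(Z)$ lies on a path that ends in $Z_0$.

Form a directed graph on $Z_0$, with an arc $a\to a'$ whenever $a'$ has a parent in $D$ on the path ending at $a$. Let $Z_1$ be a strongly connected component that no arc enters from outside. All parents of $Z_1$ in $D$ lie on the paths ending in $Z_1$. By (A2) there are more than $|Z_1|$ such parents. So some $a'\in Z_1$ has a parent $u\in D$ that lies on the path of some $a\in Z_1$, strictly before $\pred(a)$.

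The arc $a\to a'$ belongs to a simple cycle in $Z_1$, possibly a loop. For each arc $f\to f'$ of this cycle, cut the path of $f$ at a parent of $f'$ in $D$, and append $f'$. For the arc $a\to a'$, make the cut at $u$. The result is again a family as in (A3). It uses no new node and omits $\pred(a)$, contradicting minimality. Thus $|N(Z)|>|Z|$.

\emph{Step 3: the weights.}
The weights entering $Q$ do not appear in \eqref{eq:system}. Choose all other weights so that \eqref{eq:system} has a solution $\delta$ with no zero entry, and so that $\mu$ remains a nonzero polynomial in the weights entering $Q$. By Step 2 and Lemma \ref{lem:kernel}, almost every choice works.

By (A1), each $v\in Q$ has a parent in $D$. Hence the condition
\begin{equation}\label{eq:ratio}
g_v/\delta_v>1
\end{equation}
defines a nonempty open set of weights entering $v$. Choose these weights so that \eqref{eq:ratio} holds on $Q$ and $\mu\ne0$.

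For $v\in Q$, negating $\delta_v$ together with all weights entering and leaving $v$ preserves \eqref{eq:system}, \eqref{eq:ratio} and the path matrix. We may therefore assume that $\delta_v<0$ on $Q\cap S$ and $\delta_v>0$ on $Q\setminus S$.

\emph{Step 4: the biases.}
By choosing the biases in topological order, we can prescribe every $h_v(\z)$. We set
\[
h_v(\z)=-\delta_v\quad(v\in Q\cap S),\qquad h_v(\z)=\delta_v-g_v\quad(v\in Q\setminus S).
\]
At every other hidden node we take $|h_v(\z)|>|g_v|$, with $h_v(\z)$ positive on $S$ and negative off $S$. Let $\z'$ equal $\z+\delta$ on $J$ and $\z$ elsewhere.

We claim that $x_v(\z')-x_v(\z)$ is $\delta_v$ on $D$ and $0$ elsewhere. If this holds for the parents of $v$, then $h_v(\z')=h_v(\z)+g_v$, and there are five cases.
\begin{itemize}
\item For $v\in Q\cap S$, the pre-activation moves from $-\delta_v>0$ to $g_v-\delta_v<0$.
\item For $v\in Q\setminus S$, it moves from $\delta_v-g_v<0$ to $\delta_v>0$.
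\item For $v\in P$, it stays positive and changes by $g_v=\delta_v$.
\item For active $v\notin D$, we have $g_v=0$, either by \eqref{eq:system} or because $v$ has no parent in $D$.
\item For inactive $v\notin D$, it stays negative.
\end{itemize}
The claim follows by induction. Thus $G(\z')=G(\z)$ and $\Delta(\z,\z')=D$. The supports are $S$ and $T$, and no hidden pre-activation vanishes at $\z$ or $\z'$.

\emph{Step 5: perturbation.}
At $\xi=\z'_J$ we have $F=0$, and $\partial F/\partial\xi$ is surjective. By the implicit function theorem, for all nearby $(\W,\bb)$ there is a nearby $\xi$ with $F=0$. Redefine $\z'_J=\xi$. By continuity, the supports are still $S$ and $T$, and the values still differ on $D$. Induction in topological order gives $x_v(\z')=\bar x'_v$ for all $v$, since on $\partial D$ this identity is the equation $F_v=0$. The values therefore agree outside $D$, and in particular on $\cO$.
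\end{proof}

\section{Consequences of Theorem \ref{thm:main}: Proofs}\label{app:cons}

\begin{proof}[Proof of Corollary \ref{cor:path}]
Let $D$ be an ambiguity set. By (A1), $J=D\cap\cI$ is nonempty. On any active path from $J$ to $\cO$, the first node outside $D$ belongs to $\partial D$. So $\partial D$ blocks all these paths, while $|\partial D|\le|J|$ by (A3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fc}]
Let $D$ be an ambiguity set, and let $i\in\{0,\dots,L\}$ be the last layer it meets. All $s_{i+1}$ active nodes of layer $i+1$ belong to $\partial D$. If $i=0$, then (A2) gives $s_1<k$. If $i\ge1$, then (A3) gives $s_{i+1}\le k$. In both cases \eqref{eq:fc} fails.

Conversely, suppose that $n_1>k$ and that \eqref{eq:fc} fails. If $s_1<k$, then $\cI$ is an ambiguity set. Otherwise, let $j\ge2$ be the first index with $s_j\le k$, and let $D$ consist of all layers before $j$. Every hidden layer in $D$ has more than $k$ nodes, and $|\partial D|=s_j\le k$. Since the layers are fully connected, (A1)--(A3) hold.
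\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Repeat the proof of Theorem \ref{thm:main}(i), now applying Lemma \ref{lem:sard} with $\beta=(\z,\xi)$. For almost every $\W$, the difference set $D$ of \emph{every} colliding pair satisfies (A1) and (A2), and $\partial F/\partial(\z,\xi)$ has rank $|\partial D|$. Hence $|\partial D|\le k+|J|\le2k$. If $\bb=\mathbf0$, then $F$ is linear in $(\z,\xi)$ and vanishes at a nonzero vector, so $|\partial D|\le2k-1$. Considering the last layer that meets $D$, as in the previous proof, contradicts the assumed cardinalities.

For sharpness, take one hidden layer of width $2k$, and $n=2k-1$. Let the first weight matrix consist of two blocks, $\A$ near the identity and $\A'$ near its negative. Let the second be near a matrix whose kernel is spanned by $(\mathbf1,-\mathbf1)$. It then has a null vector $(\mathbf a,-\mathbf a')$ with $\mathbf a$ and $\mathbf a'$ near $\mathbf 1$. The latent vectors $\A^{-1}\mathbf a$ and $(\A')^{-1}\mathbf a'$ have hidden layers $(\mathbf a,\mathbf0)$ and $(\mathbf0,\mathbf a')$. Both have $s_1=k$, and their images coincide throughout this open set of weights.
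\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
The map $G$ is affine on an open cube $C$ around $\z$, so identifiability forces $\M$ to be injective. The complement of $C$ is a finite union of closed polyhedra on which $G$ is affine. Its image is therefore closed, and lies at some distance $\gamma>0$ from $G(\z)$. If $\|\e\|_2<\gamma/2$, every point outside $C$ has a larger residual than $\z$. If $\e$ is also small enough that $\z+\M^\dagger\e\in C$, this point is the only minimizer.
\end{proof}

\section{Theorem \ref{thm:peel}: Proof}\label{app:peel}

\begin{proof}
The first step needs one maximum flow for each node, and the second is a graph search. A set $Z$ as in rule 2 exists exactly when, for some $u\in D$, the nodes of $\partial D$ cannot be matched to distinct parents in $D\setminus\{u\}$. A matching algorithm then produces $Z$. Each application of a rule shrinks $D$, so the running time is polynomial.

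In case (i), the Jacobian of $G$ at $\z$ is the path matrix of the active graph, and has rank less than $k$ by Lemma \ref{lem:path}. Since $G$ is affine near $\z$, it is constant along a segment through $\z$.

For case (ii), fix a family $\Pi$ of $k$ disjoint active paths from $\cI$ to $\cO$, and let $\pred$ refer to $\Pi$. A node is essential exactly when every such family uses it. We show that the algorithm maintains the following invariant.
\begin{itemize}
\item[$(*)$] Each path of $\Pi$ meets $D$ in an initial segment, possibly empty. Each node of $\partial D$ lies on a path of $\Pi$, directly after a nonempty such segment.
\end{itemize}

\emph{The invariant holds after the second step.}
Latent nodes are essential, and every hidden node of $Y$ is a parent of $Y$. Thus $Y$ is disjoint from $D$.

Take $\pi\in\Pi$, and let $a$ be its first node outside $D$. We claim that no later node of $\pi$ is essential. Suppose that a later node $a'$ is. By Menger's theorem, applied to the active graph without $a'$, there is a set $X$ of at most $k$ nodes that contains $a'$ and meets every active path from $\cI$ to $\cO$. In any family of $k$ disjoint such paths, each path contains exactly one node of $X$. So all nodes of $X$ are essential, and $\pi$ meets $X$ only at $a'$. Since $a$ is neither in $D$ nor an output, it is a parent of $Y$. Following $\pi$ up to $a$, and then a path inside $Y$, we reach $\cO$ without meeting $X$. This contradiction proves the claim.

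The nodes of $\pi$ after $a$ therefore belong to $Y$, which gives the first half of $(*)$. Now let $v\in\partial D$. It is an output or a parent of $Y$. If it were not essential, it would belong to $Y$ and have no parent in $D$. So $v$ is essential and lies on some $\pi\in\Pi$. By the claim, it is the first node of $\pi$ outside $D$. As $v$ is not latent, the second half of $(*)$ follows.

\emph{The rules preserve the invariant.}
A node removed by rule 1 lies on none of the segments, and does not enter the boundary. In rule 2, the invariant gives $\pred(Z)\subseteq\pa(Z)\cap D$, and hence
\begin{equation}\label{eq:tight}
\pa(Z)\cap D=\pred(Z).
\end{equation}
The rule thus removes the last node of each segment that precedes a node of $Z$. The nodes of $Z$ leave the boundary, and the only nodes that enter it are the non-latent nodes of $\pred(Z)$. So $(*)$ still holds.

When the algorithm stops, $D$ satisfies (A1) and (A2) because neither rule applies, and it satisfies (A3) by $(*)$. Hence $D$ is empty or an ambiguity set.

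\emph{Every ambiguity set $D'$ stays inside $D$.}
Take any $k$ disjoint active paths from $\cI$ to $\cO$. The $|D'\cap\cI|$ paths that start in $D'$ leave it through distinct nodes of $\partial D'$. Since $|\partial D'|\le|D'\cap\cI|$ by (A3), they use all of $\partial D'$. So every node of $\partial D'$ is essential.

Suppose that $D'$ contained a parent of $Y$. Continuing from it to $\cO$ inside $Y$, the first node outside $D'$ would be an inessential node of $\partial D'$. Thus $D'\subseteq D$ after the second step.

Rule 1 preserves this inclusion by (A1). For rule 2, put
\[
Z'=\{v\in Z:\pred(v)\in D'\}\subseteq\partial D' .
\]
By \eqref{eq:tight}, the parents of $Z'$ in $D'$ lie in $\pred(Z)\cap D'$, which has $|Z'|$ elements. Condition (A2) forces $Z'$ to be empty, so the rule removes no node of $D'$.
\end{proof}

\section{Theorems \ref{thm:conv} and \ref{thm:pursuit}: Proofs}\label{app:conv}

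\begin{proof}[Proof of Lemma \ref{lem:spare}]
There are finitely many choices of $c$, $U$, $J$ and $v$, so fix one. Fix also all filters other than $\theta_c$, and the latent coordinates outside $J$. The values on $U$ and on $\pa(v)$ are then functions of $\z_J$ that do not depend on $\theta_c$.

Let $f(\z_J)=\x_U$, and let $f^T$ be the affine map obtained by freezing the support at $T$. Only the status of $U$ and its ancestors matters here, and it does not depend on $\theta_c$ either. The images of the non-injective maps $f^T$ are finitely many affine spaces of dimension less than $|J|$. Their preimages under the injective maps $f^S$ form a null set.

Take $\z_J$ outside this null set, with $f^{S(\z)}$ injective. Any $\z'$ with $f(\z'_J)=f(\z_J)$ must then have a support $T$ for which $f^T$ is injective. There is at most one such $\z'$ for each $T$. We obtain a finite list of competitors that does not depend on $\theta_c$.

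For a competitor $\z'$, let $\delta$ be the difference between its values and those of $\z$ on $\pa(v)$. Then $h_v(\z')-h_v(\z)$ is the inner product of $\delta$ with the weights entering $v$. If $\delta\ne0$, the spanning assumption makes this a nonzero affine function of $\theta_c$, which vanishes only on a null set. For every other $\theta_c$ the two pre-activations differ, and if $v$ is active then so do the two values. The exceptional set of filters and latent vectors is semialgebraic, hence measurable, and it is null by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix a support that satisfies the hypothesis, a layer $j\ge1$, and a channel $c$ of that layer. Let $U$ be layer $j$ without $c$. We first show that the frozen Jacobian $\partial\x_U/\partial\z$ has rank $k$ for almost all filters. Its minors are polynomials in the filters, so one example suffices.

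Note that $r_0=c_0$ and $r_{i-1}\le|B_i|\,r_i$. Let $\A_0$ be the identity. For $i\ge1$, let $\A_i$ be a $c_i\times r_i$ Vandermonde matrix in which any $r_i$ rows are independent. Choose $r_i\times r_{i-1}$ matrices $\mathbf E_i(a)$, $a\in B_i$, whose vertical concatenation is injective. Set
\[
\W_i(a)=\A_i\mathbf E_i(a)\A_{i-1}^T\quad(a\in B_i),\qquad \W_i(a)=\mathbf 0\quad(a\in K_i\setminus B_i).
\]
Let $\mathbf D_i(p)$ be the diagonal $0/1$ matrix of the active channels at pixel $p$, with channel $c$ removed when $i=j$. It has at least $r_i$ ones, so $\A_i^T\mathbf D_i(p)\A_i$ is positive definite.

Propagate a latent perturbation $\delta_0$ through the frozen network, and put $\eta_i(p)=\A_i^T\delta_i(p)$. For $p=t_iq+a$ with $a\in B_i$, equation \eqref{eq:conv} gives
\begin{equation}\label{eq:eta}
\eta_i(p)=\big(\A_i^T\mathbf D_i(p)\A_i\big)\,\mathbf E_i(a)\,\eta_{i-1}(q).
\end{equation}
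If $\eta_i$ vanishes on $t_iq+B_i$, it follows that $\eta_{i-1}(q)=0$. So a perturbation that vanishes on $U$ has $\delta_0=\eta_0=0$, as required.

There are finitely many supports, layers and channels, so these rank conditions hold together for almost all filters. Suppose now that $\z'$ and $\z$ give the same values on layer $j$. Every node of layer $j-1$, at a pixel $q$, is a parent of an active node of layer $j$ at the pixel $t_jq$. Lemma \ref{lem:spare}, applied with $J=\cI$ to the channel of that active node, shows that the values agree on layer $j-1$. If $G(\z')=G(\z)$, we descend from $j=L+1$ to $j=1$ and obtain $\z'=\z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pursuit}]
In a causal generator, a pixel $p$ of layer $i$ reads only pixels $p'$ with $t_ip'\le p$ in every coordinate. The cell of $q$ therefore depends only on the latent pixels $q'\le q$, and none of these comes after $q$ in lexicographic order.

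Assume that the earlier estimates are correct. The true value $\z(q)$ reproduces $\y$ on the cell, so the algorithm finds some $\hat\z(q)$. Let $\z'$ be $\z$ with $\z(q)$ replaced by $\hat\z(q)$, and let $J$ consist of the $c_0$ latent nodes at $q$.

The recursion \eqref{eq:eta} acts on each cell separately. Hence, for almost all filters, the part of any layer $j\ge1$ inside the cell, with any one channel removed, has a frozen Jacobian of rank $c_0$ with respect to $\z_J$. The descent in the previous proof now applies inside the cell, with this $J$. It gives $\hat\z(q)=\z(q)$, and correctness follows by induction.

Each hidden layer of the cell contributes at most $N$ hyperplanes to each existing piece, and these split it into at most $(N+1)^{c_0}$ parts. So there are at most $(N+1)^{c_0L}$ pieces. Constructing a piece, and searching it for a solution, are linear programs in dimension $c_0$ with $O(N)$ constraints. Each takes $N^{O(c_0)}$ operations. Summing over the $|\Omega_0|$ cells gives the stated cost.
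\end{proof}

\end{document}
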